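# A Counting Proof of Missed-Support Error Control

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI agent learns whether outside help would have improved its answer only when it asks for that help. Kiyani, Noorani, Pappas and Hassani showed that an adaptive threshold with random exploration nevertheless controls the fraction of useful opportunities that the agent misses. Their proof uses a surrogate error, an induction on the threshold, and two applications of Freedman's martingale inequality. We prove their theorem from one counting identity and the Chernoff bound for a single binomial variable. The key observation is that the threshold is positive whenever a miss occurs. The argument also gives a smaller error bound and removes a restriction on the target level. Finally, we describe what can be guaranteed when the number of useful opportunities reacts to the agent's actions.

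## 1 Introduction

Online calibration with full feedback has a very short analysis. The threshold moves by the difference between the observed error and its target, so its total displacement records the total excess error. Support-seeking agents seem to need more. The error of interest is to act alone when support would have helped, and the agent never sees this error happen.

Kiyani et al. [1] address this problem with *Strategic Oversight for Support-seeking* (SOS), which explores at random and reweights the feedback it obtains. Their main theorem [1, Theorem 4.1] bounds the missed-support error of SOS with high probability. The proof compares both the threshold updates and the realized errors with a third quantity, and each comparison needs its own martingale bound. This raises a question:

> *Can the guarantee be obtained by counting, as it is under full feedback?*

It can, for two reasons.

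**A miss certifies a positive threshold.** The agent acts alone only when a nonnegative score lies below the threshold. If we examine the algorithm at the moment of a miss, we need no bound on the threshold at any other time.

**Too many misses force too few heads.** On rounds where support would help, the threshold makes only three kinds of move. Counting them shows that too many misses force an unusually small number of heads among a fixed number of exploration coins.

These observations lead to two contributions.

**1. An elementary proof with a sharper bound.** Theorem 4.1 and Corollary 4.2 recover the guarantee of [1] for all of its parameter values. The square-root term shrinks by more than a factor of two, the terms of order $1/(\mu N)$ disappear, and the condition $\alpha<1-\mu$ is not needed. The whole proof, including the Chernoff bound, is in Appendix A.1.

**2. Guarantees for reactive streams.** The proof in [1] treats the number of beneficial rounds as a constant. Corollary 4.3 allows this number to depend on the algorithm's draws, at a logarithmic cost. Proposition 4.4 shows that some cost is unavoidable. The main proof uses neither result.

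## 2 Related Works

**Error control for support-seeking.** The algorithm and the theorem are due to Kiyani et al. [1], who earlier obtained a bound of the same form for selective verification [2]. The only previous proof of the theorem known to us is the one in [1, Appendix A.2]. We keep its first step, summing the threshold updates, and replace the rest. The population-level result of [1] is a form of the Neyman–Pearson lemma and plays no role here.

**Online threshold calibration.** Summing the updates is the standard argument for adaptive conformal inference [3] and quantile tracking [4]. Conformal decision theory [5] obtains one-sided risk control from a one-sided bound on the control parameter. Importance-weighted updates for intermittent feedback appear in [6]. These analyses bound the parameter along its whole trajectory. We inspect it on one round.

**Adaptive sampling.** Our probabilistic devices are classical. Listing coins in their order of use goes back to Doob's optional skipping [7] and is the reward-stack model of bandit theory [8, Chapter 4]. Examining the round on which a count first becomes too large, then passing to a fixed sample size, resembles the usual analysis of upper confidence bound algorithms [8, Chapter 7]. Proposition 4.4 uses the familiar device of stopping at a large fluctuation. Vovk and Wang [9] give a related obstruction in causal inference.

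## 3 Fundamentals of Missed-Support Error

We recall the part of the model of [1] that the guarantee involves.

**Interaction.** On round $t$, a *stream* determines a score $s_t\in[0,1]$ and a hidden bit $g_t\in\{0,1\}$. The round is *beneficial* if $g_t=1$, meaning that support would improve the agent's output. The algorithm sees $s_t$ and uses fresh randomness to choose $a_t\in\{0,1\}$. Choosing $a_t=1$ calls support and reveals $g_t$.

The pair $(s_t,g_t)$ may be any measurable function of the past and of an external random element $\omega$, independent of the algorithm's draws. In particular, the score may be learned online, as in the calibration-on-the-fly procedure of [1].

**Error.** A *miss* is a beneficial round with $a_t=0$. Write

$$
N_g(T):=\sum_{t=1}^T g_t,
\qquad
\widehat{\mathrm{MSE}}(T):=\frac{1}{N_g(T)}\sum_{t=1}^T g_t(1-a_t),
$$

with $\widehat{\mathrm{MSE}}(T):=0$ if $N_g(T)=0$.

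**Fixed counts.** We call $N_g(T)$ *fixed* if it is determined by $\omega$ alone. This holds whenever the inputs and potential outputs are deterministic, or are random but independent of the algorithm's draws. The scores, and even the positions of the beneficial rounds, may still react to past actions.

This is the setting of the theorem in [1]. Its probability is over the algorithm's randomness, and its proof uses $N_g(T)$ as a constant in the variance bounds for Freedman's inequality. Proposition 4.4 shows that the statement becomes false if this condition is simply dropped.

## 4 Online Algorithm and Guarantees

**Algorithm.** Fix a step size $\eta>0$, a target $\alpha\in(0,1)$, an exploration probability $\mu\in(0,1)$, and an initial threshold $\lambda_1\in[0,1]$.

> **SOS [1].** On round $t$:
>
> 1. Set $p_t=1$ if $s_t\ge\lambda_t$, and $p_t=\mu$ otherwise.
> 2. Draw $a_t\sim\mathrm{Bernoulli}(p_t)$.
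> 3. Set $\displaystyle \lambda_{t+1}=\lambda_t-\eta\,\frac{g_ta_t}{p_t}\Big[(1-p_t)\mathbf 1\{s_t<\lambda_t\}-\alpha\Big]$.

Our main statement measures time in beneficial rounds. If a stream has fewer than $n$ of them, "the first $n$" means all of them.

**Theorem 4.1.** *For every stream, every integer $n\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$, SOS misses fewer than*

$$
\alpha n+\frac1\eta+(1-\alpha)\sqrt{\frac{2n\log(1/\delta)}{\mu}}
$$

*of the first $n$ beneficial rounds.*

For $N\ge1$, the resulting slack $\Delta_0$ and the slack $\Delta$ of [1] are

$$
\begin{aligned}
\Delta_0(N,\delta)&:=\frac1{\eta N}+(1-\alpha)\sqrt{\frac{2\log(1/\delta)}{\mu N}},\\[4pt]
\Delta(N,\delta)&:=\frac{1+2\eta/\mu}{\eta N}+\sqrt{\frac{8\log(4/\delta)}{\mu N}}+\frac{4\log(4/\delta)}{3\mu N}.
\end{aligned}
$$

Both are defined to be $0$ at $N=0$.

**Corollary 4.2 (Theorem 4.1 of [1], sharpened).** *Let $T\ge1$ and $\delta\in(0,1)$, and let $N_g(T)$ be fixed. With probability at least $1-\delta$ over the algorithm's draws,*

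$$
\widehat{\mathrm{MSE}}(T)\le\alpha+\Delta_0(N_g(T),\delta)\le\alpha+\Delta(N_g(T),\delta).
$$

The two proofs of this guarantee compare as follows.

| Step | Proof in [1] | Appendix A.1 |
|---|---|---|
| Controlling the threshold | Two-sided induction | $\lambda_t>s_t\ge0$ at a miss |
| Relating updates to misses | A surrogate error and two martingales | One counting identity |
| Bounding the probability | Two variance estimates, two Freedman bounds, a union bound | One binomial tail |

Since Theorem 4.1 holds for every stream, it also covers counts that are not fixed.

**Corollary 4.3.** *For every stream and every $\delta\in(0,1)$, the following hold.*

1. *For each $T\ge1$, with probability at least $1-\delta$,*
$$
\widehat{\mathrm{MSE}}(T)\le\alpha+\Delta_0(N_g(T),\delta/T).
$$
*If $T\le256/\delta^3$, the right side is at most $\alpha+\Delta(N_g(T),\delta)$.*

2. *With probability at least $1-\delta$, simultaneously for all $T$ with $N:=N_g(T)\ge1$,*
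$$
\widehat{\mathrm{MSE}}(T)\le\alpha+\Delta_0\Big(N,\frac{\delta}{N(N+1)}\Big).
$$

For example, at $\delta=0.05$ the original inequality holds for every stream at any given horizon up to two million rounds. It cannot do so at arbitrarily large horizons.

**Proposition 4.4.** *Let $\alpha<1-\mu$ and $\delta\in(0,1)$. There is a stream, whose bits $g_t$ depend on past actions, for which*

$$
\lim_{T\to\infty}\mathbb P\Big(\widehat{\mathrm{MSE}}(T)>\alpha+\Delta(N_g(T),\delta)\Big)=1 .
$$

## 5 Limitations and Future Work

Like the theorem of [1], our results assume a binary benefit, a constant step size and a constant exploration probability. The reduction to a binomial variable uses all three. We do not bound the number of support calls, and we have not optimized the logarithms in Corollary 4.3. It would be interesting to find a similar counting argument for the two coupled thresholds of [2].

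## Appendix A: Proofs

### A.1 Proof of Theorem 4.1 and Corollary 4.2

We use the standard Chernoff bound [10]: if $H\sim\mathrm{Binomial}(k,\mu)$ with $k\ge1$, and $r>0$, then

$$
\mathbb P\big(H\le\mu(k-r)\big)\le e^{-\mu r^2/(2k)}. \tag{1}
$$

Indeed, for $z>0$ the inequality $e^{-z}\le1-z+z^2/2$ gives $\mathbb E e^{-zH}=(1-\mu+\mu e^{-z})^k\le e^{\mu k(-z+z^2/2)}$. Markov's inequality with $z=r/k$ yields (1).

*Proof of Theorem 4.1.* Call a round a *toss* if $g_t=1$ and $s_t<\lambda_t$. Draw i.i.d. $\mathrm{Bernoulli}(\mu)$ coins $\xi_1,\xi_2,\dots$ in advance, independently of all other randomness, and use $\xi_k$ as the action on the $k$-th toss. This preserves the law of the process: whether a round is a toss is settled before its action, and the next unread coin is independent of everything so far.

Let $H_k:=\xi_1+\dots+\xi_k$ count the heads among the first $k$ coins. The misses are exactly the tosses that land tails. We first count the moves of the threshold, and then read off the count at the first miss that violates the bound.

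**Claim.** *If rounds $1,\dots,t$ contain $j$ beneficial rounds and $k$ tosses, then the number of misses among them is*

$$
k-H_k=\alpha j+\frac{\lambda_1-\lambda_{t+1}}{\eta}+(1-\alpha)\Big(k-\frac{H_k}{\mu}\Big). \tag{2}
$$

*Proof of the claim.* The update changes $\lambda/\eta$ by $\alpha$ on each of the $j-k$ beneficial rounds that are not tosses, and by $1-(1-\alpha)/\mu$ on each head. Tails and non-beneficial rounds leave it unchanged. Hence

$$
\frac{\lambda_{t+1}-\lambda_1}{\eta}=\alpha(j-k)+\Big(1-\frac{1-\alpha}{\mu}\Big)H_k,
$$

which rearranges to (2). $\diamond$

Now set

$$
r:=\sqrt{\frac{2n\log(1/\delta)}{\mu}},
\qquad
m:=\Big\lceil\alpha n+\frac1\eta+(1-\alpha)r\Big\rceil .
$$

Let $E$ be the event that at least $m$ of the first $n$ beneficial rounds are missed. We must show that $\mathbb P(E)\le\delta$.

On $E$, let the $m$-th miss occur on round $t$, which is the $j$-th beneficial round and the $k$-th toss. Then $k\le j\le n$ and $H_k=k-m$. Since this round is a miss, $\lambda_{t+1}=\lambda_t>s_t\ge0$. As $\lambda_1\le1$, identity (2) gives

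$$
m<\alpha n+\frac1\eta+(1-\alpha)\Big(k-\frac{H_k}{\mu}\Big).
$$

By the choice of $m$, this forces $k-H_k/\mu>r$, that is,

$$
k-m<\mu(k-r). \tag{3}
$$

Let $K$ be the largest integer in $\{1,\dots,n\}$ that satisfies (3) in place of $k$. If there is none, $E$ is empty and we are done. The number $K$ depends only on the parameters, so it is not random.

On $E$ we have $k\le K$, so the first $K$ coins, whether or not they are all read, include at least $m$ tails. Thus $H_K\le K-m<\mu(K-r)$. By (1),

$$
\mathbb P(E)\le\mathbb P\big(H_K\le\mu(K-r)\big)\le e^{-\mu r^2/(2K)}\le e^{-\mu r^2/(2n)}=\delta. \qquad\blacksquare
$$

*Proof of Corollary 4.2.* Fix $\omega$, so that $N_g(T)$ is a constant. If it is $0$, the bound holds by convention. Otherwise apply Theorem 4.1 with $n=N_g(T)$ and divide by $n$. The inequality $\Delta_0\le\Delta$ holds term by term. $\blacksquare$

### A.2 Proof of Corollary 4.3

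For part 1, apply Theorem 4.1 to each $n\in\{1,\dots,T\}$ with failure probability $\delta/T$. With probability at least $1-\delta$ all these bounds hold, including the one for $n=N_g(T)$ when $N_g(T)\ge1$. The case $N_g(T)=0$ holds by convention. If $T\le256/\delta^3$, then $2\log(T/\delta)\le8\log(4/\delta)$, so $\Delta_0(N,\delta/T)\le\Delta(N,\delta)$ for every $N$.

For part 2, argue in the same way over all $n\ge1$, with failure probabilities $\delta/(n(n+1))$. These sum to $\delta$. $\blacksquare$

### A.3 Proof of Proposition 4.4

We first show that the stream with $s_t=0$ and $g_t=1$ for all $t$ almost surely violates the bound at some time. We then freeze the error at that time.

On this stream, a round with $\lambda_t\le0$ raises the threshold by $\eta\alpha$. A round with $\lambda_t>0$ is a toss, and since $\alpha<1-\mu$, it lowers the threshold by an amount in $[0,\eta/\mu)$. Therefore

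$$
-\eta/\mu<\lambda_t\le1+\eta\qquad\text{for all }t.
$$

It follows that at most $1+1/(\alpha\mu)$ consecutive rounds pass without a toss. The $k$-th toss thus occurs at a time $t_k\le Ck$, where $C:=2+1/(\alpha\mu)$. Applying (2) with $j=t=t_k$ gives

$$
t_k\big(\widehat{\mathrm{MSE}}(t_k)-\alpha\big)\ge\frac{1-\alpha}{\mu}\,(\mu k-H_k)-\frac{1+\eta}{\eta}.
$$

The law of the iterated logarithm for Bernoulli trials [11] states that, almost surely,

$$
\limsup_{k\to\infty}\frac{\mu k-H_k}{\sqrt{2\mu(1-\mu)\,k\log\log k}}=1 .
$$

In contrast, $t_k\,\Delta(t_k,\delta)=O(\sqrt k)$ because $t_k\le Ck$. Hence

$$
\tau:=\min\big\{t\ge1:\widehat{\mathrm{MSE}}(t)>\alpha+\Delta(t,\delta)\big\}
$$

is almost surely finite.

Now modify the stream by setting $g_t=0$ for $t>\tau$. This is allowed, since $a_1,\dots,a_{t-1}$ determine whether $t>\tau$. Neither $N_g$ nor $\widehat{\mathrm{MSE}}$ changes after round $\tau$. The bound therefore fails at horizon $T$ whenever $\tau\le T$, and $\mathbb P(\tau\le T)\to1$. $\blacksquare$
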